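\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How Much Marginals and Samples Can Improve the Gaussian Coupling of Maxima under $(2+\iota)$-th Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be the largest coordinate of a sum of $n\ge\log d$ i.i.d.\ centered vectors in $\RR^d$ whose maximum norm has $(2+\iota)$-th moment at most one, $0\le\iota\le1$. A Gaussian maximum can be coupled with $Z$ at distance of order $r=n^{1/(2+\iota)}(\log d)^{(1+\iota)/(2+\iota)}$. We find, up to universal constants and in the worst case over all such laws, how much two kinds of extra information reduce this error. Matching all $k$-dimensional marginals of the summands, $2\le k<\sqrt d$, replaces $\log d$ by $\log d/\log k$ and does no more. Given the covariance matrix and $m$ observations with unknown mean, the minimax risk for estimating $\EE Z$ has order $r\sqrt{n/(n+m)}$, for every $m\ge0$ and all large $d$.
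\end{abstract}

\noindent{\bf Keywords} Coupling, Lower Bounds, Maxima, Minimax Risk.

\section{Introduction and Main Results}

We prove lower bounds on how well any law, Gaussian or not, can approximate the maximum of a high dimensional sum from limited information, and we show that they are attained. The starting point is the coupling of Sun \cite{Sun}, which extends that of \cite{CCK14} to $(2+\iota)$-th moments by exchanging each summand for a Gaussian vector with the same covariance. The error of the Gaussian law itself is now understood: \cite{CCKK26,HC} obtain its sharp rate over rectangles under moment conditions. Their lower bounds leave room for replacing the summands by vectors that match more than the covariance, or for correcting the approximation with data, as in \cite{ABR,DZ,Koike}. We determine what each of these two routes can gain in the worst case. The closest minimax bound known to us, \cite[Proposition 3.3]{Cramer}, concerns Gaussian tail probabilities with unknown correlations, whereas here the covariance is given.

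Fix $0\le\iota\le1$, put $q=2+\iota$, and write $\|x\|=\max_j|x_j|$. Let $d\ge2$, and let $\cP$ be the set of laws on $\RR^d$ with $\EE X=0$ and $\EE\|X\|^q\le1$. For i.i.d.\ vectors $X_1,X_2,\dots$ with law $P\in\cP$ and covariance $\Sigma$, set
\[
S=\sum_{i=1}^nX_i,\qquad Z=Z_P=\max_jS_j,\qquad \theta(P)=\EE Z,\qquad r_n(\ell)=n^{1/q}\ell^{1-1/q}.
\]
Let $G\sim N(0,n\Sigma)$ be independent of the $X_i$, and let $Z^\dagger=\max_jG_j$. We write $W_1(U,V)$ for the minimum of $\EE|U-V|$ over all couplings. The constants $c,C,d_0$ and those implied by $\lesssim$, $\gtrsim$ and $\asymp$ are positive and universal.

When the Gaussian summands also have bounded $q$-th envelope moments, the $(2+\iota)$-th moment bound of \cite{Sun} couples $Z$ and $Z^\dagger$ at distance of order $n^{1/q}(\log d)^{2/3}$. Our benchmark is the bound
\begin{equation}\label{eq:bench}
W_1(Z,Z^\dagger)\lesssim r_n(\log d).
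\end{equation}
This scale already appears in \cite{CCKK26,HC} and is not new; we prove \eqref{eq:bench} in Lemma \ref{lem:path}. Write $P\sim_kP'$ if every set of at most $k$ coordinates has the same joint law under $P$ and $P'$. The first theorem concerns such pairs.

\begin{theorem}\label{thm:marg}
Let $2\le k<\sqrt d$ and $n\ge\log d$, and put $\ell=\log d/\log k$. Then
\[
\sup\big\{W_1(Z_P,Z_{P'}):P,P'\in\cP,\ P\sim_kP'\big\}\asymp r_n(\ell).
\]
Moreover, for some $P\sim_kP'$ in $\cP$, every coupling satisfies $\PP\{|Z_P-Z_{P'}|\ge c\,r_n(\ell)\}\ge1-C/\ell$.
\end{theorem}

By the triangle inequality, every approximating law determined by the $k$-dimensional marginals has worst case error $\gtrsim r_n(\ell)$. This covers any law built from mixed moments of order at most $k$ of the coordinatewise truncated summands. Conversely, any member of $\cP$ with the right marginals attains this order. The gain over \eqref{eq:bench} is thus only $(\log k)^{(1+\iota)/(2+\iota)}$.

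For the second theorem we observe $\xi_i=\mu+X_i$, $1\le i\le m$, where $\mu\in\RR^d$ is unknown, as it is when $Z$ is used to build confidence bounds. A \emph{statistic} is a real measurable function of $\xi_1,\dots,\xi_m$, of the true matrix $\Sigma$, and of independent randomization.

\begin{theorem}\label{thm:sample}
Let $d\ge d_0$, $n\ge\log d$ and $m\ge0$, and put $\Delta=r_n(\log d)\sqrt{n/(n+m)}$. With the infimum over all statistics,
\[
\inf_{\hat\theta}\ \sup_{P\in\cP,\ \mu\in\RR^d}\EE\big|\hat\theta-\theta(P)\big|\asymp\Delta .
\]
For $m\ge2n$ this order is attained without using $\Sigma$. Moreover, for each statistic $\hat\theta$ there is a pair $(P,\mu)$ under which every coupling of $Z$ and $\hat\theta$ satisfies
\begin{equation}\label{eq:fail}
\PP\big(|Z-\hat\theta|\ge c\Delta\big)\ge\frac12-\frac{C(n+m)}{n\log d}.
\end{equation}
\end{theorem}

A draw from a Gaussian, bootstrap or iterated bootstrap law is a statistic. So for $m=O(n)$ and $d\to\infty$, none of them improves the order of \eqref{eq:bench} uniformly over $\cP$. Taking $m=0$ shows that the exponent $2/3$ above can be lowered to $(1+\iota)/(2+\iota)$ and no further. The examples behind \eqref{eq:fail} have $\max_j\Sigma_{jj}\log d\lesssim r_n(\log d)^2/n$, so the Gaussian envelope moment used in \cite{Sun} is bounded too whenever $r_n(\log d)\le\sqrt n$.

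Both theorems allow singular covariance matrices, and we claim no lower bound for well conditioned ones. For $m\gg n$ our upper bound concerns the mean of $Z$, not its whole law. We do not treat a sample and marginals given together.

\begin{proof}[Proof of Theorem \ref{thm:marg}]
We smooth the maximum as in \cite{CCK14,Sun}. For $\gamma>0$ let $\psi_\gamma(x)=\gamma^{-1}\log\sum_je^{\gamma x_j}$, so that $0\le\psi_\gamma(x)-\max_jx_j\le\gamma^{-1}\log d$. For a $1$-Lipschitz $\phi:\RR\to\RR$, let $\phi_\gamma$ be its convolution with $N(0,\gamma^{-2})$. Then
\begin{equation}\label{eq:smooth}
\sup|\phi_\gamma^{(l)}|\lesssim\gamma^{l-1}\quad(1\le l\le4),\qquad
\big|\phi_\gamma(\psi_\gamma(x))-\phi(\max_jx_j)\big|\lesssim\gamma^{-1}\log d .
\end{equation}
Take $h=(n/\ell)^{1/q}$, $\gamma=\log k/(10h)$ and $f=\phi_\gamma\circ\psi_\gamma$. The smoothing error is then $\lesssim h\ell=r_n(\ell)$.

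Let $P\sim_kP'$, and clip every coordinate of every summand to $[-h,h]$. This preserves the equality of marginals and the moment bound, and changes each maximum by at most $nh^{1-q}=r_n(\ell)$ in $L^1$. Now exchange the clipped summands one at a time. Conditioning on the other summands, Lemma \ref{lem:swap} shows that each exchange changes the expectation of $f$ by at most $Ch^{1-q}$. Hence $|\EE\phi(Z_P)-\EE\phi(Z_{P'})|\lesssim r_n(\ell)$, and Kantorovich--Rubinstein duality gives the upper bound.

The pair in Lemma \ref{lem:pair} has $\theta(P')-\theta(P)\gtrsim r_n(\ell)$, which gives the lower bound. Deleting $X_i$ changes $Z$ by at most $\|X_i\|$, so the Efron--Stein inequality \cite[Theorem 3.1]{BLM} yields
\begin{equation}\label{eq:varZ}
\Var Z\le n\EE\|X\|^2 .
\end{equation}
For that pair both variances are $\lesssim r_n(\ell)^2/\ell$. Chebyshev's inequality, applied to each maximum separately, proves the last assertion.
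\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
For the lower bound we test between two mixtures, as in \cite[Section 2.7.4]{Tsy}. Take $K$, $(P_\beta,\mu_\beta)$, $\Pi_0$, $\Pi_1$, $\theta_*$ and $g\gtrsim\Delta$ from Lemma \ref{lem:code}. The matrix $\Sigma$ does not depend on $\beta$, so part (c) of that lemma gives
\[
\PP_{\Pi_1}(\hat\theta\le\theta_*-g/2)+\PP_{\Pi_0}(\hat\theta>\theta_*-g/2)\ge1-e^{-K/36}.
\]
By part (b), some $\beta$ satisfies
\[
\PP_\beta\big(|\hat\theta-\theta(P_\beta)|\ge g/2\big)\ge\tfrac12-\tfrac32e^{-K/36}.
\]
Since $K\asymp\log d$, the lower bound on the risk follows for large $d_0$. By part (a), \eqref{eq:varZ} and Chebyshev's inequality, $\PP_\beta(|Z-\theta(P_\beta)|\ge g/4)\lesssim(n+m)/(n\log d)$. This proves \eqref{eq:fail}.

We turn to the upper bound and write $r=r_n(\log d)$. If $m<2n$, the statistic $\EE Z^\dagger$ suffices by \eqref{eq:bench}. If $m\ge2n$, put $\tau=n/m$, let $A$ be a uniformly random $n$-element subset of $\{1,\dots,m\}$, and define
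\begin{equation}\label{eq:est}
\hat\theta=(1-\tau)^{-1/2}\,\EE_A\max_j\sum_{i=1}^m\{1_A(i)-\tau\}\xi_{ij}.
\end{equation}
This is the mean of the subsampling distribution \cite{PR} with a finite population correction. The weights sum to zero, so $\mu$ cancels. With $t=n/(m-n)\le\min(1,2\tau)$ and $S'=\sum_{i=n+1}^mX_i$,
\[
\EE\hat\theta=(1+t)^{-1/2}\,\EE\max_j(S-tS')_j .
\]
Condition on $S$ and apply Lemma \ref{lem:path} to the $m-n$ summands $-X_i$, with shift $S/t$ and interpolation parameter $1$. This replaces $-tS'$ by $\sqrt t\,G$ at a cost $\lesssim t\,r_{m-n}(\log d)=t^{1-1/q}r\le\sqrt t\,r$. Next,
\[
(1+t)^{-1/2}(S+\sqrt t\,G)=\sqrt{1-\tau}\,S+\sqrt\tau\,G,
\]
so a second use of Lemma \ref{lem:path} gives $|\EE\hat\theta-\theta(P)|\lesssim\sqrt\tau\,r$. Finally, $\Var\hat\theta\lesssim\tau r^2/\log d$ by Lemma \ref{lem:var}, and $\sqrt\tau\,r\asymp\Delta$.
\end{proof}

\section{Statement and Proof of Lemma \ref{lem:swap}}

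A Taylor expansion of $\psi_\gamma$ is accurate for increments up to about $1/\gamma$. Polynomial approximation in the variables $e^{\gamma x_j}$ reaches increments of order $(\log k)/\gamma$.

\begin{lemma}\label{lem:swap}
Let $k\ge2$, $h>0$, $\gamma=\log k/(10h)$ and $f=\phi_\gamma\circ\psi_\gamma$, where $\phi$ is $1$-Lipschitz. Let $X$ and $X'$ take values in $[-h,h]^d$ and have the same marginals of dimension at most $k$. Then, for every $z\in\RR^d$,
\[
|\EE f(z+X)-\EE f(z+X')|\lesssim h^{1-q}\,\EE\big(\|X\|^q+\|X'\|^q\big).
\]
\end{lemma}

\begin{proof}
Let $R=e^{\gamma h}=k^{1/10}$, and let $\pi=\nabla\psi_\gamma(z)$, which is a probability vector. For $\|x\|\le h$ we have $f(z+x)=F(y(x))$, where
\[
y(x)=\sum_j\pi_je^{\gamma x_j}\in[R^{-1},R],\qquad F(y)=\phi_\gamma\big(\psi_\gamma(z)+\gamma^{-1}\log y\big).
\]
By \eqref{eq:smooth}, $|F^{(l)}(y)|\lesssim\gamma^{-1}y^{-l}$ for $1\le l\le4$.

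Jackson's theorem \cite[Chapter 1]{Riv} states that an $L$-Lipschitz function on an interval of length $\Lambda$ is uniformly within $CL\Lambda/(s+1)$ of a polynomial of degree at most $s$. For $k\ge3$, it follows that $F'''$ is within $C\gamma^{-1}R^5/k$ of a polynomial of degree at most $k-3$ on $[R^{-1},R]$. For $k=2$ the zero polynomial has this accuracy. Integrate three times from $y=1$, matching $F$, $F'$ and $F''$ there. We obtain a polynomial $Q$ of degree at most $k$ with
\[
|F(y)-Q(y)|\lesssim\gamma^{-1}R^5k^{-1}|y-1|^3,\qquad R^{-1}\le y\le R.
\]
Since $|y(x)-1|\le R\gamma\|x\|$ and $q\le3$,
\[
|f(z+x)-Q(y(x))|\lesssim k^{-1/5}(\log k)^2h^{-2}\|x\|^3\lesssim h^{1-q}\|x\|^q .
\]
The function $Q(y(x))$ is a linear combination of functions of at most $k$ coordinates of $x$. It therefore has the same expectation at $X$ and at $X'$.
\end{proof}

\section{Statement and Proof of Lemma \ref{lem:pair}}

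\begin{lemma}\label{lem:pair}
Under the assumptions of Theorem \ref{thm:marg}, there are $P\sim_kP'$ in $\cP$ such that $\theta(P')-\theta(P)\gtrsim r_n(\ell)$, and $n\EE\|X\|^2\lesssim r_n(\ell)^2/\ell$ under both laws.
\end{lemma}

\begin{proof}
We first fix a normalization, which is used again in the next section. For an integer $1\le K\le n$ let
\begin{equation}\label{eq:par}
\lambda=\frac1{16},\qquad p=\frac\lambda n,\qquad h=\frac14\Big(\frac nK\Big)^{1/q},\qquad\text{so that}\quad hK=\frac{r_n(K)}4 .
\end{equation}
Suppose that $\|\xi\|\le2hB$, where $B$ is a sum of at most $2K$ independent Bernoulli$(p)$ variables. Then $\EE B\le K/(8n)\le1/8$, and for $2\le s\le3$,
\[
\EE B^s\le\EE B^3\le\EE B+3(\EE B)^2+(\EE B)^3\le K/(4n).
\]
Thus $X=\xi-\EE\xi$ has $\EE\|X\|^s\le(4h)^sK/(4n)$. In particular,
\begin{equation}\label{eq:mom}
\EE\|X\|^q\le1,\qquad n\EE\|X\|^2\le4h^2K .
\end{equation}

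The building block is the failure of inclusion--exclusion from $k$-fold intersections of about $k^2$ events, due to Linial and Nisan \cite{LN}. We give an explicit version in the manner of \cite{Spalek}.

\begin{lemma}\label{lem:or}
Let $b=k^2+1$. There are exchangeable laws $\nu\sim_k\nu'$ on $\{0,1\}^b$ with $\nu(\{0\})\ge1/7$ and $\nu'(\{0\})=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:or}]
By Lagrange interpolation, every polynomial $Q$ of degree at most $k$ satisfies
\[
Q(0)=\sum_{l=0}^kc_lQ(1+l^2),\qquad c_l=\prod_{0\le j\le k,\ j\ne l}\frac{1+j^2}{j^2-l^2}.
\]
Here $c_0=\prod_{j=1}^k(1+j^{-2})\le(\sinh\pi)/\pi$. For $l\ge1$ we have $\prod_{j\ne l}|j^2-l^2|=(k-l)!\,(k+l)!/2$, so
\[
|c_l|=\frac{2c_0}{1+l^2}\cdot\frac{(k!)^2}{(k-l)!\,(k+l)!}\le\frac{2c_0}{1+l^2}.
\]
Hence $\sum_l|c_l|\le c_0\,\pi\coth\pi\le\cosh\pi<13$. The signed measure $\delta_0-\sum_lc_l\delta_{1+l^2}$ annihilates polynomials of degree at most $k$, and its positive and negative parts have equal mass, at most $7$. Normalizing these parts gives two laws on $\{0,\dots,b\}$ with the same first $k$ moments. The first has mass at least $1/7$ at zero and the second has none.

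Draw $T$ from either law, and then a uniform element of $\{0,1\}^b$ with $T$ ones. The product of any $s\le k$ distinct coordinates has expectation $\EE\binom Ts/\binom bs$, which is the same in both cases. These expectations determine the marginals of dimension at most $k$.
\end{proof}

Since $5\le b\le\min(d,k^3)$, the integer $K=\lfloor\log d/\log b\rfloor$ satisfies $1\le K\le n$ and $K\asymp\ell$. Take independent $\eta_1,\dots,\eta_K\sim\text{Bernoulli}(p)$ and $\zeta_1,\dots,\zeta_K\sim\nu$, and define
\[
\xi_\sigma=h\sum_{u=1}^K\eta_u\zeta_{u,\sigma_u},\qquad\sigma\in\{1,\dots,b\}^K .
\]
There are $b^K\le d$ coordinates; repeat one of them to reach dimension $d$. Let $P$ be the law of $\xi-\EE\xi$, and define $P'$ in the same way from $\nu'$. The moment claims follow from \eqref{eq:mom}.

Any $k$ coordinates of $\xi$ involve at most $k$ coordinates of each $\zeta_u$, so they have the same law in both constructions. All coordinates have the same mean $\bar\mu$, also common to both constructions. Therefore $P\sim_kP'$.

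The maximum over $\sigma$ splits over $u$. With i.i.d.\ copies $(\eta^i,\zeta^i)$ of $(\eta_1,\zeta_1)$,
\[
\EE Z=hK\,\EE M-n\bar\mu,\qquad M=\max_{j\le b}\sum_{i=1}^n\eta^i\zeta^i_j .
\]
Under $\nu$ we have $M\le\sum_i\eta^i1(\zeta^i\ne0)$, so $\EE M\le6\lambda/7$. Under $\nu'$ we have $M\ge1$ whenever some $\eta^i=1$, so $\EE M\ge1-e^{-\lambda}\ge\lambda-\lambda^2/2$. It follows that
\[
\theta(P')-\theta(P)\ge hK\lambda\big(\tfrac17-\tfrac1{32}\big)\gtrsim r_n(\ell).\qedhere
\]
\end{proof}

\section{Statement and Proof of Lemma \ref{lem:code}}

Centering an integer valued sum leaves its mean visible in the fractional part. We use this to make $Z$ measure the distance from a sign vector $\beta$ to a code. The sample is a noisy view of $\beta$, from which a random codeword cannot be told apart from a uniform vector.

\begin{lemma}\label{lem:code}
Under the assumptions of Theorem \ref{thm:sample}, let $K=\lfloor\log_4d\rfloor$. There are pairs $(P_\beta,\mu_\beta)\in\cP\times\RR^d$ indexed by $\beta\in\{-1,1\}^K$, priors $\Pi_0,\Pi_1$ for $\beta$, and numbers $\theta_*$ and $g\gtrsim\Delta$ with the following properties.
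\begin{enumerate}
\item[(a)] All $P_\beta$ have the same covariance matrix, and satisfy $n\EE\|X\|^2\lesssim r_n(\log d)^2/\log d$.
\item[(b)] $\Pi_1\{\theta(P_\beta)=\theta_*\}=1$ and $\Pi_0\{\theta(P_\beta)\le\theta_*-g\}\ge1-2e^{-K/16}$.
\item[(c)] The laws of $(\xi_1,\dots,\xi_m)$ under the two priors are within $e^{-K/36}$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the parameters \eqref{eq:par}, and put $\rho=\frac13\sqrt{n/(n+m)}$. Let $\cC$ be a list of $T=\lceil e^{K/16}\rceil$ points of $\{-1,1\}^K$, to be chosen at the end. Let $\Pi_1$ be uniform on this list and $\Pi_0$ uniform on $\{-1,1\}^K$.

Given $\beta$, take independent $U_1,\dots,U_K\in\{-1,0,1\}$ and $V_1,\dots,V_K\in\{0,1\}$ with
\[
\PP(U_u=\pm1)=p(1\pm\rho\beta_u)/2,\qquad\PP(V_u=1)=p .
\]
For $w=\pm1$ define three linear forms on $\RR^2$,
\[
L_{w,1}(y,y')=2y,\qquad L_{w,2}(y,y')=-2y,\qquad L_{w,3}(y,y')=-wy-y',
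\]
and set
\[
\xi_{w,\sigma}=h\sum_{u=1}^KL_{w_u,\sigma_u}(U_u,V_u),\qquad w\in\cC,\quad\sigma\in\{1,2,3\}^K .
\]
For large $d_0$ there are $T3^K\le4^K\le d$ coordinates, and we pad by repetition. Let $\mu_\beta=\EE\xi$, and let $P_\beta$ be the law of $\xi-\mu_\beta$.

\emph{Part (a).} The vector $\xi$ is the image of $(U,V)$ under a linear map that does not involve $\beta$. The covariance of $(U,V)$ is diagonal with entries $p-p^2\rho^2$ and $p-p^2$, which do not involve $\beta$ either. Also $\|\xi\|\le2h\sum_u(|U_u|+V_u)$, so \eqref{eq:mom} applies.

\emph{Part (b).} Let $a_u\in\mathbb Z$ and $b_u\in\{0,1,\dots\}$ be the sums of $n$ independent copies of $U_u$ and $V_u$. The centered sums are $y_u=a_u-\lambda\rho\beta_u$ and $y_u'=b_u-\lambda$, and
\[
Z=h\max_{w\in\cC}\sum_{u=1}^K\max\big\{2|y_u|,\ -w_uy_u-y_u'\big\}.
\]
There are three cases for the inner maximum.
\begin{itemize}
\item If $b_u\ge1$, then $y_u'>0$ and it equals $2|y_u|$.
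\item If $b_u=0$ and $a_u\ne0$, then $|y_u|\ge1-\lambda\ge|y_u'|$ and it again equals $2|y_u|$.
\item If $a_u=b_u=0$, it equals $\lambda(1+\rho w_u\beta_u)$, because $1-\rho\ge2\rho$.
\end{itemize}
With $e_u=1(a_u=b_u=0)$ we conclude that
\[
Z=h\sum_u\big\{2|y_u|(1-e_u)+\lambda(1+\rho)e_u\big\}-2h\lambda\rho\min_{w\in\cC}\sum_{u:\,w_u\ne\beta_u}e_u .
\]
The law of $(\beta_ua_u,b_u)$ does not depend on $\beta$, and $|y_u|=|\beta_ua_u-\lambda\rho|$. So the first term has an expectation $\theta_*$ that does not depend on $\beta$. If $\beta\in\cC$, the second term vanishes.

Suppose instead that $\beta$ is at Hamming distance at least $K/4$ from every point of $\cC$. The minimum is then at least $K/4-\sum_u(1-e_u)$, whose expectation is at least $K/4-2\lambda K=K/8$. Thus $\theta(P_\beta)\le\theta_*-g$ with $g=h\lambda\rho K/4\gtrsim\Delta$. By Hoeffding's inequality, the distance condition fails with $\Pi_0$-probability at most $Te^{-K/8}\le2e^{-K/16}$.

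\emph{Part (c).} We use a second moment form of Wyner's soft covering argument \cite{Wyner}. The sample is a fixed function of $m$ copies $(U^i,V^i)$ of $(U,V)$, so it suffices to compare the laws of these copies. Let $\EE_\circ$ refer to their law when $\rho$ is replaced by $0$. Relative to this law, their density under $\beta$ is $\Lambda_\beta=\prod_{i,u}(1+\rho\beta_uU^i_u)$, and
\[
\EE_\circ\Lambda_\beta^2=(1+p\rho^2)^{mK}\le e^{K/144}.
\]
Put $\bar\Lambda=2^{-K}\sum_\beta\Lambda_\beta$. If the entries of $\cC$ are drawn independently and uniformly, then
\[
\EE_{\cC}\,\EE_\circ\Big(\frac1T\sum_{w\in\cC}\Lambda_w-\bar\Lambda\Big)^2\le\frac{e^{K/144}}T\le e^{-K/18}.
\]
Fix a list for which the inner expectation is at most $e^{-K/18}$. The Cauchy--Schwarz inequality gives (c), and parts (a) and (b) hold for every list.
\end{proof}

\section{Statement and Proof of Lemma \ref{lem:path}}

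\begin{lemma}\label{lem:path}
For all $n\ge1$, $P\in\cP$, $a\in\RR^d$ and $0\le\tau\le1$,
\[
\Big|\EE\max_j\big(a+\sqrt{1-\tau}\,S+\sqrt\tau\,G\big)_j-\EE\max_j(a+S)_j\Big|\lesssim\sqrt\tau\;r_n(\log d).
\]
In addition, \eqref{eq:bench} holds.
\end{lemma}

\begin{proof}
We combine Slepian's interpolation with the exchange of a summand and an independent copy, following \cite{CCKK22,CCKK26}. To get the factor $\sqrt\tau$ we need a derivative bound that is linear in $\gamma$ for all $\gamma>0$.

Recall Bernstein's maximal inequality \cite[Corollary 2.6 and Theorem 2.10]{BLM}. If $A_i$ are independent centered vectors in $\RR^{d'}$ with $\|A_i\|\le b$ and $\max_j\sum_i\EE A_{ij}^2\le v$, then
\begin{equation}\label{eq:bern}
\EE\Big\|\sum_iA_i\Big\|\lesssim\sqrt{v\log(2d')}+b\log(2d').
\end{equation}
Put $N=\log d$ and $h=(n/N)^{1/q}$, so that $r_n(N)=Nh$. Let $D_i=X_i'-X_i$, where the $X_i'$ are independent copies. Since $\sum_i\EE\|D_i\|^q\le8Nh^q$,
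\begin{equation}\label{eq:trunc}
\sum_i\EE\|D_i\|^41(\|D_i\|\le h)\le8Nh^4,\qquad\sum_i\EE\|D_i\|^21(\|D_i\|>h)\le8Nh^2 .
\end{equation}
Set $\omega(x)=\|x\|1(\|x\|\le h)$. Then
\begin{equation}\label{eq:two}
\EE\Big\|\sum_i\omega(D_i)D_i\Big\|\lesssim Nh^2,\qquad
\EE\max_{j,l}\Big|\sum_i(D_{ij}D_{il}-2\Sigma_{jl})\Big|\lesssim Nh^2 .
\end{equation}
The first bound is \eqref{eq:bern} for the symmetric vectors $\omega(D_i)D_i$. For the second, split at $\|D_i\|=h$, apply \eqref{eq:bern} to the centered small parts, and bound the large parts by \eqref{eq:trunc}.

Let $f$ be smooth with bounded derivatives of orders one to three. For $0<s<1$ write $\alpha=\sqrt{1-s}$ and $H_s=a+\alpha S+\sqrt s\,G$, and define
\[
v_i(u)=D_i^\top\nabla^2f(H_s+u\alpha D_i)D_i,\qquad
Q_i=\int_0^1v_i(u)\,du=\alpha^{-1}\big\langle D_i,\nabla f(H_s+\alpha D_i)-\nabla f(H_s)\big\rangle .
\]
Exchanging $X_i$ and $X_i'$ maps $(H_s,D_i)$ to $(H_s+\alpha D_i,-D_i)$. Hence, for every bounded even function $\chi$,
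\begin{equation}\label{eq:exch}
\alpha\,\EE\chi(D_i)Q_i=-2\,\EE\big\langle\chi(D_i)D_i,\nabla f(H_s)\big\rangle .
\end{equation}
With $\chi=1$ this gives $\sum_i\EE Q_i=2\alpha^{-1}\EE\langle S,\nabla f(H_s)\rangle$. Gaussian integration by parts now yields
\[
\frac d{ds}\EE f(H_s)=\frac14\sum_i\EE\{v_i(0)-Q_i\}+\frac14\EE\Big\langle2n\Sigma-\sum_iD_iD_i^\top,\nabla^2f(H_s)\Big\rangle .
\]
By \eqref{eq:two},
\begin{equation}\label{eq:der}
\Big|\frac d{ds}\EE f(H_s)\Big|\lesssim\sum_i\EE|v_i(0)-Q_i|+Nh^2\sup_x\sum_{j,l}|\partial_{jl}f(x)| .
\end{equation}

First take $f=\psi_\gamma$. Its gradient is a probability vector $\pi$, and $\sum_{j,l}|\partial_{jl}f|\le2\gamma$. Its second and third derivatives in a direction $x$ are $\gamma$ times the variance and $\gamma^2$ times the third central moment of $(x_j)$ under $\pi$. Therefore $v_i\ge0$ and $|v_i'|\le2\gamma\alpha\|D_i\|v_i$. Also $\alpha Q_i\le2\|D_i\|$. It follows that
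\[
|v_i(0)-Q_i|\le\int_0^1|v_i'|\le2\gamma\|D_i\|\,\alpha Q_i
\le2\gamma\,\omega(D_i)\,\alpha Q_i+4\gamma\|D_i\|^21(\|D_i\|>h).
\]
By \eqref{eq:exch} with $\chi=\omega$ and by \eqref{eq:two}, $\sum_i\alpha\EE\omega(D_i)Q_i\lesssim Nh^2$. Together with \eqref{eq:trunc}, this bounds \eqref{eq:der} by $C\gamma Nh^2$. Integrating over $0<s<\tau$ and adding the smoothing error, the difference in the lemma is $\lesssim N/\gamma+\tau\gamma Nh^2$. For $\tau>0$ choose $\gamma=1/(h\sqrt\tau)$; the case $\tau=0$ is trivial.

For \eqref{eq:bench}, take $a=0$, $\gamma=1/h$ and $f=\phi_\gamma\circ\psi_\gamma$ with $\phi$ $1$-Lipschitz. By \eqref{eq:smooth} and the chain rule, $\sum_{j,l}|\partial_{jl}f|\lesssim1/h$ and
\[
|v_i(0)-Q_i|\lesssim\min\big(h^{-1}\|D_i\|^2,\ h^{-2}\|D_i\|^3\big)\le h^{1-q}\|D_i\|^q .
\]
So \eqref{eq:der} is $\lesssim Nh$, as is the smoothing error. Integrate over $0<s<1$ and take the supremum over $\phi$.
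\end{proof}

\section{Statement and Proof of Lemma \ref{lem:var}}

\begin{lemma}\label{lem:var}
For $P\in\cP$, $m\ge2n$ and $\tau=n/m$, the statistic \eqref{eq:est} satisfies $\Var\hat\theta\lesssim\tau\,r_n(\log d)^2/\log d$.
\end{lemma}

\begin{proof}
We may take $\mu=0$. Keep $N$, $h$ and $D_i$ from the previous proof, now with $1\le i\le m$. Fix the sample, let $J=J(A)$ be the smallest maximizing index in \eqref{eq:est}, and put
\[
b_i=\EE_A\big|\PP_A(i\in A\mid J)-\tau\big|\le2\tau .
\]
Let $\hat\theta^{(i)}$ be the statistic with $X_i$ replaced by $X_i'$. Bounding its maximum from below by the value at $J$ gives
\[
\hat\theta-\hat\theta^{(i)}\le-(1-\tau)^{-1/2}\,\EE_A\big[\{1_A(i)-\tau\}D_{iJ}\big]\le\sqrt2\,b_i\|D_i\| .
\]

We bound $\sum_ib_i^2$ by the usual duality argument for level-one inequalities. Let $s_{ij}$ be the sign of $\PP_A(i\in A\mid J=j)-\tau$, taken as zero if $\PP_A(J=j)=0$. Then
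\[
\sum_ib_i^2=\EE_A\sum_i\{1_A(i)-\tau\}b_is_{iJ}\le\EE_A\max_j\sum_i\{1_A(i)-\tau\}b_is_{ij}.
\]
For each $j$, the last sum is a centered sum of $n$ draws without replacement from $(b_is_{ij})_{i\le m}$. By \cite[Theorem 4]{Hoef}, its moment generating function is at most that for draws with replacement. The proof of \eqref{eq:bern} uses only these functions, so it applies with $v=\tau\sum_ib_i^2$ and $b=4\tau$. Thus $\sum_ib_i^2\lesssim(\tau N\sum_ib_i^2)^{1/2}+\tau N$, and hence $\sum_ib_i^2\lesssim\tau N$ for every sample.

The Efron--Stein inequality and a split at $\|D_i\|=h$ now give
\[
\Var\hat\theta\le\sum_i\EE\big(\hat\theta-\hat\theta^{(i)}\big)_+^2\le2\,\EE\sum_ib_i^2\|D_i\|^2\lesssim\tau Nh^2+\tau^2mh^{2-q}=2\tau Nh^2 .
\]
Since $Nh^2=r_n(N)^2/N$, the lemma follows.
\end{proof}

\end{document}
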